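# Transfinite Runs of Complete WSTS: The Distance to the Clover

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clover of a state in a complete well-structured transition system (WSTS) consists of limits of reachable states, and these states may lie on unrelated runs. We show that, in a countable complete WSTS, each element of the clover is nevertheless the last state of a single transfinite run. The run can be chosen of length at most $\omega+w$, where $w$ is the ordinal *width* of the set of compact states. This applies to the completion of every countable, strongly monotonic $\omega^2$-WSTS, and can fail without the $\omega^2$ assumption. The supremum of the required lengths is $\omega^d$ for reset nets with control states and $d\ge2$ counters, and $\omega^{\omega^\omega}$ for functional-lossy channel systems. As an application, we compute the clover of counter systems in which each counter is either a Petri net place or a register that is updated using $+,\times,\min,\max$ but never decremented.

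## 1. Introduction

### Context

Forward analysis of a WSTS looks for a finite description of the *cover*, the downward closure of the reachability set. Finkel and Goubault-Larrecq [FG12] identified a canonical description, the *clover*, made of the maximal elements of the closure of the cover in a completed state space. Their procedure **Clover** searches for these elements by accelerating loops, and terminates exactly on clover-flattable systems.

To guide the reader, they describe the states below the clover as "reachable in infinitely many steps" [FG12, Section 3.2]. We ask whether this is literally true. *Is each element of the clover reached by one run, which passes to a limit at each limit ordinal? If so, how long must that run be?*

The definition does not provide such a run. A clover element is a limit of reachable states $t_0\le t_1\le\cdots$, but $t_{n+1}$ need not be reachable from $t_n$. König's Lemma yields an infinite path from which runs to the $t_n$ branch off. One may move to a limit of that path and start again, but it is unclear why this should ever end. In Petri nets it ends because a component equal to $\omega$ remains so. In reset nets and channel systems, limits can be destroyed and may have to be rebuilt.

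### State of the Art

The Karp–Miller algorithm [KM69] computes the clover of a Petri net. It was extended to post-self-modifying nets [Val78], to strongly increasing $\omega$-recursive nets [FMP04], and to very-WSTS [BFG20], where a finite hierarchy of levels bounds the number of accelerations along a branch. Trace-bounded systems are treated in [CFS16]. These methods, like **Clover**, reach each clover element by finitely many accelerations, hence by a run of length below $\omega^2$. Zufferey, Wies and Henzinger [ZWH12] use widening for systems with nested loops, at the price of over-approximation. For reset nets the clover is not computable [DFS98].

Runs indexed by ordinals go back to Büchi [Büc65]. The closest work we know is that of Haar and Haddad [HH24] on transfinite firing sequences of *continuous* Petri nets. There, transfinite sequences reach no more markings than convergent sequences of length $\omega$. Ordinal width is due to Kříž and Thomas [KT90], and Schmitz [Sch19] used it to bound the complexity of lossy counter machines. We know of no earlier study of transfinite runs in general WSTS.

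### Our Contribution

All state spaces are countable, and all WSTS are strongly monotonic.

First, we show that transfinite runs of a complete WSTS reach the whole clover (Section 3). Equivalently, one infinitary acceleration rule is complete for all such systems.

Second, we bound the length of these runs by $\omega+w(X)$, where $X$ is the set of compact states. From a compact state $s$, the bound improves to $\omega+w(X_{\perp s})$, where $X_{\perp s}$ consists of the elements incomparable with $s$. This is our main result (Theorem 4.3). The bound does not depend on the transitions, nor on how long the chains of $X$ are.

Third, we prove lower bounds (Section 5). The improved bound is attained at every nonzero countable value of $w(X_{\perp s})$, by systems that may be infinitely branching. We also determine the suprema for reset nets and for functional-lossy channel systems. It follows that some reset net with three counters defeats every procedure that composes finitely many limits of infinite runs, even if those runs need not be periodic or computable.

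Finally, we show that Petri net places can be added to an effective functional complete WSTS without losing computability of the clover, provided that the systems obtained by capping those places can be analyzed (Section 6). This gives a common extension of the Karp–Miller theorem and of Hashiguchi's theorem on distance automata, to a class on which finitely many accelerations do not suffice.

## 2. Preliminaries

### 2.1. Posets, Dcpos, Width

All posets are countable. We write ${\downarrow}A$ and ${\uparrow}A$ for downward and upward closures. A *wpo* is a poset in which every infinite sequence has an infinite non-decreasing subsequence. A *dcwo* is a wpo in which every directed set has a least upper bound (lub).

We use the Scott topology [AJ94]. A set is *closed* if it is downward-closed and contains the lubs of its directed subsets, and $cl(A)$ is the closure of $A$. An element $k$ is *compact* if ${\uparrow}k$ is open, or equivalently if $k\ll k$, where $\ll$ is the way-below relation.

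**Lemma 2.1.** *Let $S$ be a continuous dcwo.*

1. *Every $A\subseteq S$ is a finite union of directed sets $D_1,\dots,D_m$, and $cl(A)={\downarrow}\{\operatorname{lub}D_1,\dots,\operatorname{lub}D_m\}$.*
2. *Every $s\in S$ is the lub of a non-decreasing sequence of compact elements.*

*Proof.* (1) The first claim is the ideal decomposition of the wpo $A$; see [BFG20, Theorem 3.1]. The right-hand side of the equality is closed, contains $A$, and is included in $cl(A)$.

(2) Let $x\ll s$, and take $y$ minimal such that $x\ll y\le s$. By interpolation [AJ94], $x\ll z\ll y$ for some $z$. Minimality gives $z=y$, so $y$ is compact. Hence the compact elements below $s$ form a directed set with lub $s$. Being countable, this set has a cofinal sequence. ∎

For a wpo $X$, let $X_{\perp A}$ be the set of elements incomparable with every element of $A$. The *width* of $X$ is the rank of its tree of antichains:
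$$w(X)=\sup_{x\in X}\bigl(w(X_{\perp x})+1\bigr).$$
We use the following facts [Via22, Sections 2 and 3].

- The width of a disjoint sum $X+Y$ is the natural sum of $w(X)$ and $w(Y)$.
- $w(\mathbb N^d)=\omega^{d-1}$.
- $w(X)$ is at most the maximal order type of $X$. For $Q\times(\Sigma^*)^c$, with $Q$ and $\Sigma$ finite and words under the subword ordering, this order type is below $\omega^{\omega^\omega}$ [dJP77].

### 2.2. Well-Structured Transition Systems

A *WSTS* is a wpo with a relation $\to$ that is *strongly monotonic*: if $x\to y$ and $x\le x'$, then $x'\to y'$ for some $y'\ge y$. We put $Cover(x)={\downarrow}Post^*(x)$.

**Definition 2.2 (Complete WSTS).** A WSTS is *complete* if its state space is a continuous dcwo, every set $Post(s)$ is finite, and $Pre(U)$ is open for every open $U$. It is *functional* if $\to$ is given by finitely many continuous partial maps with open domains.

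The complete WSTS of [FG12] are the functional ones. The *clover* $Clover(s)$ is the finite set of maximal elements of $cl(Cover(s))$. We write
$$s\Rightarrow t\quad\text{iff}\quad t\in cl(Cover(s))={\downarrow}Clover(s).$$
Thus $s\Rightarrow t$ iff $s\in Pre^*(U)$ for every open $U$ containing $t$. Since $Pre^*(U)$ is open, $\Rightarrow$ is transitive. It contains $\to$ and $\ge$.

An *ideal* of a wpo $X$ is a directed, downward-closed subset. Under inclusion, the ideals form a countable continuous dcpo $\operatorname{Idl}(X)$. Its compact elements are the sets ${\downarrow}x$, which we identify with the elements of $X$. It is a wpo iff $X$ is an $\omega^2$-wpo [FG12, Section 4], and a WSTS on such an $X$ is an *$\omega^2$-WSTS*. This includes systems on $Q\times\mathbb N^d$ and $Q\times(\Sigma^*)^c$.

In the *completion* of a WSTS, the successors of an ideal $I$ are the maximal ideals of ${\downarrow}Post(I)$ [BFM18]. For a system given by finitely many partial monotonic maps $f$, one may use the ideals ${\downarrow}f(I)$ instead [FG12]. We only need that $I$ has finitely many successors, whose union is ${\downarrow}Post(I)$.

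The open sets of $\operatorname{Idl}(X)$ are the sets $\{I\mid I\cap V\ne\emptyset\}$ with $V$ upward-closed. The predecessors of such a set are the ideals meeting $Pre(V)$. So the completion of an $\omega^2$-WSTS is complete. In it, $x\Rightarrow I$ iff $I$ is included in the cover of $x$ in the original system.

## 3. Transfinite Runs

In Sections 3.1, 3.2 and 4, we fix a complete WSTS with state space $S$.

### 3.1. Runs and Distances

**Definition 3.1 (Run).** A *run* of length $L$, where $L$ is a countable ordinal, is a family $(u_\alpha)_{\alpha\le L}$ of states such that:

1. $u_\alpha\to u_{\alpha+1}$ for every $\alpha<L$;
2. for every limit ordinal $\lambda\le L$, there are $\alpha_0<\alpha_1<\cdots$ with supremum $\lambda$ such that $u_{\alpha_0}\le u_{\alpha_1}\le\cdots$ and $u_\lambda=\operatorname{lub}_n u_{\alpha_n}$.

The *distance* $\operatorname{dist}(s,t)$ is the least length of a run from $s$ to a state above $t$, if there is one.

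Segments and concatenations of runs are runs.

**Lemma 3.2.**

1. *On every run, $u_\alpha\Rightarrow u_\beta$ whenever $\alpha\le\beta$.*
2. *Given a run $(u_\alpha)_{\alpha\le L}$ and $v_0\ge u_0$, there is a run $(v_\alpha)_{\alpha\le L}$ with $v_\alpha\ge u_\alpha$ for all $\alpha$. Hence $\operatorname{dist}(s,u)\le\operatorname{dist}(s,t)+\operatorname{dist}(t,u)$.*
3. *Suppose that for each $n$ there is a run of length $L_n$ from $v_n$ to $v_{n+1}$. Then some run of length at most $\sum_nL_n$ leads from $v_0$ to a state that is above $v_n$ for infinitely many $n$.*

*Proof.* (1) Use induction on $\beta$, and the fact that $\{t\mid u_\alpha\Rightarrow t\}$ is closed.

(2) At successor positions, use strong monotonicity. At a limit position with witnessing sequence $(\alpha_n)$, take the lub of a non-decreasing subsequence of $(v_{\alpha_n})$.

(3) Concatenate the runs. If almost all $L_n$ are zero, we are done. Otherwise, append the lub of a non-decreasing subsequence of $(v_n)$ taken at strictly increasing positions. ∎

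### 3.2. Reaching the Clover

For a run $(u_\alpha)$, let $C_\alpha=cl\{u_\beta\mid\beta\le\alpha\}$. Call the run *simple* if $u_\alpha\notin C_\beta$ whenever $\beta<\alpha$.

In a graph, one can extract a simple path from a walk by always leaving a vertex as the walk does on its last visit. This is loop erasure [Law80]. We apply it to infinitely many finite runs at once, with closed sets in place of vertices.

**Theorem 3.3 (Transfinite Reachability).** *We have $s\Rightarrow t$ iff some run leads from $s$ to a state above $t$. The run can be chosen simple. In particular, every element of $Clover(s)$ is the last state of a run from $s$.*

*Proof.* One direction is Lemma 3.2(1), and the last sentence follows from the first by maximality.

Assume $s\Rightarrow t$. Write $t$ as the lub of compact elements $h_0\le h_1\le\cdots$. For each $n$, fix a finite run
$$s=r_{n,0}\to r_{n,1}\to\cdots\to r_{n,\ell_n}\ge h_n.$$
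For $C\subseteq S$, let $e_n(C)$ be the largest $i$ such that $r_{n,i}\in C$, or $-1$ if there is none.

Fix a non-principal ultrafilter on $\mathbb N$. Write $C\preceq C'$ if the set of $n$ with $e_n(C)\le e_n(C')$ belongs to it. This is a total quasi-ordering that extends inclusion. Let $\prec$ be its strict part and $\sim$ its equivalence. Since $e_n(C\cup C')=\max(e_n(C),e_n(C'))$, *a non-empty finite union of sets is equivalent to one of them*.

Starting from $u_0=s$, we build a run that satisfies
$$C_\beta\prec{\downarrow}u_\alpha\sim C_\alpha\qquad\text{for all }\beta<\alpha,\tag{$*$}$$
and we stop as soon as $u_\alpha\ge t$. Condition $(*)$ makes the run simple.

*Successor step.* Suppose $u_\alpha\not\ge t$. Then $h_n\not\le u_\alpha$ for large $n$, so $e_n({\downarrow}u_\alpha)<\ell_n$ for large $n$. Also ${\downarrow}u_\alpha\sim C_\alpha$ and $s\in C_\alpha$, so $e_n({\downarrow}u_\alpha)\ge0$ on a set of the ultrafilter. When both inequalities hold, the state that follows the last visit of the $n$th run to ${\downarrow}u_\alpha$ is in ${\downarrow}Post(u_\alpha)$, by strong monotonicity. Therefore
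$${\downarrow}u_\alpha\prec{\downarrow}Post(u_\alpha).$$
As $Post(u_\alpha)$ is finite, it has an element $u_{\alpha+1}$ with ${\downarrow}u_{\alpha+1}\sim{\downarrow}Post(u_\alpha)$. Since $C_{\alpha+1}=C_\alpha\cup{\downarrow}u_{\alpha+1}$, condition $(*)$ holds at $\alpha+1$.

*Limit step.* Let $\lambda$ be a countable limit ordinal and $A=\{u_\beta\mid\beta<\lambda\}$. By Lemma 2.1(1), there is a directed $D\subseteq A$ with ${\downarrow}\operatorname{lub}D\sim cl(A)$. Put $u_\lambda=\operatorname{lub}D$, so that $C_\lambda=cl(A)$. For $\beta<\lambda$ we have $C_\beta\prec{\downarrow}u_{\beta+1}\preceq C_\lambda$, which gives $(*)$.

It remains to check condition (2) of Definition 3.1. For every $\beta<\lambda$, the closed set $C_\beta$ does not contain $u_\lambda$, so it does not contain $D$. Enumerate $D$ as $d_0,d_1,\dots$, and fix a sequence $(\beta_n)$ cofinal in $\lambda$. Starting from any $u_{\alpha_0}\in D$, choose $u_{\alpha_{n+1}}\in D$ above $d_n$, above $u_{\alpha_n}$, and above an element of $D$ outside $C_{\max(\alpha_n,\beta_n)}$. Then $\alpha_{n+1}>\max(\alpha_n,\beta_n)$, and $(u_{\alpha_n})$ is non-decreasing with lub $u_\lambda$.

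The states $u_\alpha$ are pairwise distinct and $S$ is countable. So the construction stops at a countable ordinal. ∎

The theorem can be read as the completeness of one acceleration rule:
$$\frac{s_0\leadsto s_1\leadsto s_2\leadsto\cdots\qquad s_0\le s_1\le s_2\le\cdots}{s_0\leadsto\operatorname{lub}_n s_n}\qquad(\omega\text{-rule})$$

**Corollary 3.4.** *The relation $\Rightarrow$ is the least transitive relation $\leadsto$ that contains $\to$ and $\ge$ and is closed under the $\omega$-rule. Moreover, $s\leadsto t$ has a derivation in which the $\omega$-rule is nested at most $k$ deep iff $\operatorname{dist}(s,t)<\omega^{k+1}$.*

*Proof.* The relation $\Rightarrow$ has the stated closure properties. Conversely, $u_0\leadsto u_L$ holds for every run, by induction on $L$: if $L$ is a limit, the witnessing sequence cuts the run into shorter ones.

The second claim is by induction on $k$, the case $k=0$ being clear. A run of length below $\omega^{k+1}$ is a finite concatenation of runs of lengths $\omega^j$ with $j\le k$. For $j\ge1$, each of these is cut by its last witnessing sequence into runs of length below $\omega^j$. In the other direction, Lemma 3.2(2,3) turns premises at distances below $\omega^k$ into a conclusion at distance at most $\omega^k$, and finite sums stay below $\omega^{k+1}$. ∎

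The lub-acceleration of [FG12] sends $s$ to $\operatorname{lub}_n g^n(s)$ when $s<g(s)$, where $g$ is a composition of transitions. It is the periodic, unnested case of the $\omega$-rule. So every state computed by **Clover** is at distance below $\omega^2$ from the initial state.

### 3.3. The Role of $\omega^2$-WSTS

Definition 3.1 makes sense in the completion of any WSTS, but Theorem 3.3 can then fail.

Let $R=\{(m,n)\in\mathbb N^2\mid m<n\}$ be Rado's wpo, in which $(m,n)\le(m',n')$ iff either $m=m'$ and $n\le n'$, or $n<m'$. On $\mathbb N+(\mathbb N\times R)$, consider the monotonic maps
$$i\mapsto i+1,\qquad i\mapsto(i,(0,i+1)),\qquad(i,(m,n))\mapsto(i,(m+1,n+1)).$$
The cover of $0$ contains the ideal $\mathbb N\times R$.

A run that enters the second summand from a finite $i$ never exceeds $i$ in its first component. A run that enters from the ideal $\mathbb N$ goes through the ideals $\mathbb N\times{\downarrow}\{(m,n)\mid n>m\}$ for $m=0,1,\dots$. These are pairwise incomparable, so no limit step is possible. Hence no run reaches $\mathbb N\times R$.

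## 4. Distance and Width

Let $X$ be the set of compact elements of $S$, and fix a simple run $(u_\alpha)_{\alpha\le L}$. We split it into a prefix that can be compressed to length $\omega$ and a suffix that produces antichains.

**Definition (Renewable Position).** A position $\alpha$ is *renewable* if $u_\alpha\Rightarrow k\Rightarrow u_\alpha$ for some compact $k$, called a *seed* of $\alpha$.

Let $\theta$ be the supremum of the renewable positions, with $\theta=0$ if there are none. Write $L=\theta+M$.

**Lemma 4.1.** $\operatorname{dist}(u_0,u_\theta)\le\omega$.

*Proof.* We may assume $\theta>0$. Let $O$ be the upward closure of the set of all seeds; it is open. We claim that, for every $x\in O\cup\{u_0\}$ and every compact $h\le u_\theta$, some finite run from $x$ visits ${\uparrow}h$ and ends in $O$.

We have $x\Rightarrow u_\alpha$ for some $\alpha$ that is $0$ or renewable. Choose positions $\alpha\le\beta\le\gamma$ with $h\le u_\beta$ and $\gamma$ renewable, as follows.

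- If $\theta$ is renewable, take $\beta=\gamma=\theta$.
- Otherwise $\theta$ is a limit ordinal, $\alpha<\theta$, and renewable positions are cofinal in $\theta$. By compactness of $h$, so are the positions $\beta$ with $h\le u_\beta$.

Now $u_\beta\Rightarrow u_\gamma\Rightarrow k$ for a seed $k$. So $u_\beta$ is in the open set ${\uparrow}h\cap Pre^*(O)$. As $x\Rightarrow u_\beta$, a finite run from $x$ reaches that set. This proves the claim.

Apply the claim successively to compact elements $h_0\le h_1\le\cdots$ with lub $u_\theta$. We obtain $u_0\to^*v_0\to^*v_1\to^*\cdots$ with $v_n\ge h_n$, and conclude by Lemma 3.2(3). ∎

**Lemma 4.2.** *Let $\delta\le M$. Let $A\subseteq X$ be a finite set, each element of which is incomparable with $u_\alpha$ for all $\alpha$ with $\theta<\alpha\le\theta+\delta$. Then $\delta\le w(X_{\perp A})$.*

*Proof.* We use induction on $\delta$. Let $\varepsilon<\delta$ and $\alpha=\theta+\varepsilon+1$. By simplicity and the assumption on $A$, the state $u_\alpha$ is outside the closed set $C_{\theta+\varepsilon}\cup{\downarrow}A$. By Lemma 2.1(2), so is some compact $k\le u_\alpha$.

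No element of $A$ is above $k$, by the choice of $k$. None is below $k$, since it would then be below $u_\alpha$. So $k\in X_{\perp A}$.

Let $\theta<\beta\le\theta+\varepsilon$. We have $k\not\le u_\beta$ because $k\notin C_{\theta+\varepsilon}$. If $u_\beta\le k$, then
$$u_\beta\Rightarrow u_\alpha\Rightarrow k\Rightarrow u_\beta,$$
so $\beta$ would be renewable, contradicting $\beta>\theta$. Thus $k$ is incomparable with $u_\beta$.

The induction hypothesis therefore applies to $\varepsilon$ and $A\cup\{k\}$, and gives $w(X_{\perp A})>w(X_{\perp A\cup\{k\}})\ge\varepsilon$. This holds for every $\varepsilon<\delta$. ∎

Combining the two lemmas gives the announced bound.

**Theorem 4.3 (Main Theorem).** *Consider a countable complete WSTS with set of compact states $X$, and let $s\Rightarrow t$. Then*
$$\operatorname{dist}(s,t)\le\omega+w(X).$$
*If $s$ is compact, then*
$$\operatorname{dist}(s,t)\le\omega+w(X_{\perp s})<\omega+w(X).$$
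*The second bound applies, in particular, to every state $s$ of a countable $\omega^2$-WSTS on $X$ and every ideal $t$ included in its cover.*

*Proof.* Take the simple run given by Theorem 3.3. By Lemmas 4.1 and 3.2(2), $\operatorname{dist}(s,t)\le\omega+M$. Lemma 4.2 with $A=\emptyset$ gives $M\le w(X)$.

Suppose $s$ is compact, and let $\alpha>\theta$. Then $u_\alpha\not\le s$ by simplicity. Also $s\not\le u_\alpha$, for otherwise $s$ would be a seed of $\alpha$. So we may take $A=\{s\}$ in Lemma 4.2. ∎

## 5. Are Long Runs Necessary?

### 5.1. Clocked WSTS

All our lower bounds follow one pattern. The system first accumulates fuel. It then advances an ordinal-valued clock, and skipping a value of the clock leaves it with a bounded amount of fuel.

The concrete systems are variants of the backward Hardy computations used in complexity lower bounds [CS08, Sch10, KS13]. What we add is their analysis when the fuel is $\omega$.

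**Definition 5.1 (Clocked WSTS).** Consider an $\omega^2$-WSTS on a disjoint sum $\mathbb N+Y$, where $Y$ is closed under $Post$. Assume that the transitions from $n\in\mathbb N$ are $n\to n+1$ and $n\to\iota(n)$, for a monotonic map $\iota:\mathbb N\to Y$.

Let $Y_0\subseteq Y$ be an upward- and downward-closed set of *anchors* containing $\iota(\mathbb N)$. A *round* $x\twoheadrightarrow y$ is a non-empty finite run between anchors with no anchor in between.

The system is *clocked* by monotonic maps $\pi$, from $Y_0$ to the ordinals, and $r:Y_0\to\mathbb N$ if:

1. $\pi(\iota(n))=0$ for all $n$;
2. $x\twoheadrightarrow y$ implies $r(y)\le r(x)$;
3. for each ordinal $\gamma$ there is $N_\gamma\in\mathbb N$ such that $x\twoheadrightarrow y$ and $\pi(x)<\gamma<\pi(y)$ imply $r(y)\le N_\gamma$.

**Lemma 5.2.** *In a clocked WSTS, let $I\subseteq Y_0\cap Cover(0)$ be an ideal on which $r$ is unbounded, and let $\alpha=\sup\{\pi(y)+1\mid y\in I\}$. Then $\operatorname{dist}(0,I)\ge\omega+\alpha$.*

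*Proof.* Let $Z_N$ be the union of the covers of the anchors $y$ with $r(y)\le N$. It is downward-closed and closed under $Post$, so a run that reaches an ideal included in $Z_N$ stays within $Z_N$. By condition (2), $r\le N$ on $Z_N\cap Y_0$, so $I\not\subseteq Z_N$. Fix a run $(u_\beta)_{\beta\le L}$ from $0$ with $u_L\supseteq I$. Then none of its ideals is included in any $Z_N$.

Let $B_\gamma$ be the downward closure of the set of states reached from anchors $x$ with $\pi(x)<\gamma$ by finite runs, possibly empty, that meet no further anchor. These sets grow with $\gamma$, and $\pi<\gamma$ on $B_\gamma\cap Y_0$. By strong monotonicity and condition (3),
$${\downarrow}Post(B_\gamma)\subseteq B_{\gamma+1}\cup Z_{N_\gamma}.$$

The run first enters $Y$ at a successor position $q+1$, with $u_{q+1}\subseteq{\downarrow}\iota(u_q)$. If $u_q$ were finite, $u_{q+1}$ would be included in some $Z_N$. So $u_q=\mathbb N$, and $q\ge\omega$.

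We claim that $u_{q+\gamma}\subseteq B_\gamma$ whenever $\gamma\ge1$ and $q+\gamma\le L$. For $\gamma=1$, this is condition (1). The successor case follows from the displayed inclusion, since an ideal included in a union of two downward-closed sets is included in one of them. At a limit position, the ideal is a union of earlier ones.

Writing $L=q+\gamma$, we obtain $I\subseteq B_\gamma$, hence $\gamma\ge\alpha$. ∎

In the concrete systems below, we discard all states outside the cover of the initial state. This does not change the runs from that state.

### 5.2. Every Countable Ordinal

**Proposition 5.3.** *For every countable ordinal $\alpha\ge1$, there are a countable, possibly infinitely branching $\omega^2$-WSTS on a space $X$, a state $s$ and an ideal $I\subseteq Cover(s)$ such that $w(X_{\perp s})=\alpha$ and $\operatorname{dist}(s,I)=\omega+\alpha$.*

*Proof.* Fix an injection $\nu:\alpha\to\mathbb N$. Let $Y=Y_0=\alpha\times\mathbb N$ with the product ordering, and let $\iota(n)=(0,n)$ and $s=0$. Put $(\beta,n)\to(\beta',n')$ iff $n'\le n$ and $n'\le\nu(\gamma)$ for all $\gamma$ with $\beta<\gamma<\beta'$. This is an $\omega^2$-WSTS, clocked by the two projections, with $N_\gamma=\nu(\gamma)$ for $\gamma<\alpha$.

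One reaches $(\beta,n)$ from $(0,n)$ by visiting, in increasing order, the finitely many $\gamma<\beta$ with $\nu(\gamma)<n$. So Lemma 5.2 applies to $I=Y$, and $\operatorname{dist}(0,Y)\ge\omega+\alpha$.

We show $w(\alpha\times\mathbb N)\le\alpha$ by induction on $\alpha$, following Abraham [Abr87]. The elements incomparable with $(\beta,n)$ form the disjoint sum of a copy of $\beta\times\mathbb N$ and of $\{\gamma\mid\beta<\gamma<\alpha\}\times\{0,\dots,n-1\}$. The second summand has a finite width $j$ with $\beta+j<\alpha$. So the sum has width at most $\beta+j<\alpha$.

Since $X_{\perp0}=Y$, Theorem 4.3 gives $\operatorname{dist}(0,Y)\le\omega+w(Y)\le\omega+\alpha$. Both equalities follow. ∎

### 5.3. Reset Nets

A *reset net* has finitely many control states, and counters that can be incremented, decremented when positive, or reset to $0$.

**Theorem 5.4.** *Let $d\ge2$. In every WSTS on $Q\times\mathbb N^d$, with $Q$ a finite set of control states, all distances are below $\omega^d$. For every $m\ge1$, some reset net with $d$ counters has a distance greater than $\omega^{d-1}\cdot m$ from its initial state.*

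*Proof.* Theorem 4.3 gives the upper bound $\omega+\omega^{d-1}\cdot|Q|<\omega^d$.

For the lower bound, take counters $x_0,\dots,x_{d-1}$, initially $0$, and keep an extra digit $x_d\in\{0,\dots,m\}$ in the control state. The initial control state increments $x_0$ any number of times, then exits to an anchor with $x_d=0$. There is one anchor control state for each value of $x_d$. The rounds, implemented with intermediate control states, are the following.

- $T_0$: decrement $x_0$; increment $x_1$.
- $T_i$, for $1\le i<d$: reset $x_0,\dots,x_{i-1}$; move any number of units from $x_i$ to $x_0$, one at a time; reset $x_i$; decrement $x_0$; increment $x_{i+1}$.

Round $T_{d-1}$ is available only when $x_d<m$. Put
$$\pi=\omega^{d-1}\cdot x_d+\cdots+\omega\cdot x_2+x_1,\qquad r=x_0+\cdots+x_d.$$
Conditions (1) and (2) are clear. Round $T_0$ adds $1$ to $\pi$ and skips no value.

Suppose that $T_i$ skips $\gamma$, and let $x_1,\dots,x_d$ denote the values before the round. The coefficients of $\omega^i,\dots,\omega^{d-1}$ in $\gamma$ are then $x_{i+1},\dots,x_d$, and the coefficient of $\omega^{i-1}$ is at least $x_i$. After the round, $r$ is at most $x_i+\cdots+x_d$, hence at most the sum of the coefficients of $\gamma$. This gives condition (3).

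Define $G_1(n)=n+1$ and $G_{i+1}(n)=G_i^{\,n+1}(0)$. Consider an anchor with $x_0\ge G_i(n)$ and $x_1=\cdots=x_{i-1}=0$, and with $x_d<m$ if $i=d$. We claim that one can increment $x_i$, ending with $x_0\ge n$ and all other values unchanged. For $i=1$, use $T_0$. For $i+1$, apply the claim for $i$ a total of $n+1$ times, then use $T_i$.

Hence the ideal of anchors with $x_d=m$ and $x_1=\cdots=x_{d-1}=0$ is included in the cover. Lemma 5.2 applies to it, with $\alpha=\omega^{d-1}\cdot m+1$. ∎

By Corollary 3.4, nesting the $\omega$-rule $d-1$ deep always suffices on $Q\times\mathbb N^d$ for $d\ge2$, and nesting it $d-2$ deep does not. For $d=3$, some reset net has a clover element that no finite sequence of accelerations reaches, even if arbitrary infinite runs may be accelerated.

### 5.4. Lossy Channel Systems

In a *functional-lossy* channel system [FG12], sending appends a letter to a channel. Receiving $a$ deletes the channel's contents up to and including the first $a$, and is impossible if there is none.

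Limit ordinals below $\varepsilon_0$ have the usual fundamental sequences. In Cantor normal form, $(\delta+\omega^{\mu+1})[n]=\delta+\omega^\mu\cdot n$, and $(\delta+\omega^\mu)[n]=\delta+\omega^{\mu[n]}$ if $\mu$ is a limit. We recall a standard fact.

**Lemma 5.5.** *Let $N_\gamma$ be the largest coefficient in the hereditary Cantor normal form of $\gamma$, with $N_0=0$. If $\gamma<\lambda<\varepsilon_0$, $\lambda$ is a limit and $n>N_\gamma$, then $\gamma<\lambda[n]$.*

*Proof.* We use induction on $\gamma$. Write $\lambda=\delta+\omega^\mu$. The case $\gamma\le\delta$ is clear. Otherwise $\gamma$ has the normal form $\delta+\omega^b\cdot c+\cdots$ with $b<\mu$. If $\mu$ is a successor, use $c<n$. If $\mu$ is a limit, then $b<\mu[n]$ by induction. ∎

**Theorem 5.6.** *In every functional-lossy channel system, all distances are below $\omega^{\omega^\omega}$. For every $k\in\mathbb N$, some such system with two channels has a distance greater than $\omega^{\omega^k}$ from its initial state.*

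*Proof.* The upper bound follows from Theorem 4.3 and Section 2.1.

For the lower bound we use the ordinal codes of [CS08], in the form given in [KS13]. These are words over $\{a_0,\dots,a_k,\#\}$. Let $b(z)$ be the ordinal sum, from left to right, of $\omega^i$ for each letter $a_i$ of $z$. For $\#$-free words $v_j$, put
$$\pi(v_1\#\cdots v_p\#v_{p+1})=\omega^{b(v_1\cdots v_p)}+\cdots+\omega^{b(v_1v_2)}+\omega^{b(v_1)}.$$
Deleting a letter either removes a term or weakly decreases exponents. So $\pi$ is monotonic for the subword ordering.

Consider the following rules, where $v$ is $\#$-free, $z$ is any code, $1\le i\le k$ and $n\ge0$:
$$\begin{array}{ll}
\text{(R1)}\quad z\mapsto\#z, & \text{(R3)}\quad v\,\#^n a_0\,z\mapsto v\,a_0\#\,z,\\
\text{(R2)}\quad v\,a_i\,z\mapsto v\,a_{i-1}a_i\,z,\qquad & \text{(R4)}\quad v\,a_{i-1}^n\#\,a_i\,z\mapsto v\,a_i\#\,z.
\end{array}$$
Rule (R1) adds $1$ to $\pi$. Rule (R2) preserves $\pi$, since $\omega^{i-1}+\omega^i=\omega^i$.

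In (R3) and (R4), the occurrences of $\#$ in $z$ contribute the same ordinal $\delta$ to both sides. Rule (R3) turns $\delta+\omega^{b(v)}\cdot n$ into $\delta+\omega^{b(v)+1}$. Rule (R4) turns $\delta+\omega^{b(v)+\omega^{i-1}\cdot n}$ into $\delta+\omega^{b(v)+\omega^i}$. In both cases the new value is a limit $\lambda$, and the old value is at least $\lambda[n]$.

*The system.* The first channel holds a code, whose value is the clock. The second holds a word $1^r$, whose length is the fuel. Both are initially empty. The initial control state sends any number of $1$s on the second channel, then sends $a_k$ on the first and moves to the anchor control state. A round proceeds as follows.

1. Send a new marker $\diamond$ on both channels.
2. On the first channel, receive the left-hand side of a rule while sending its right-hand side, copying $v$ and $z$ letter by letter.
3. Meanwhile, copy $1$s on the second channel, by receiving and resending them. Copy any number for (R1) and (R2). For (R3) and (R4), copy one for each of the $n$ repeated letters.
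4. Receive $\diamond$ on both channels, and return to the anchor control state.

Finite control suffices for this. In a completed round, the markers survive until step 4. So the left-hand side is a subword of the old code, the new code is exactly the right-hand side, and the fuel does not increase. In particular, anchors in the cover contain no marker.

By monotonicity of $\pi$, only (R3) and (R4) can skip a value $\gamma$. In that case $\lambda[n]<\gamma<\lambda$, so the new fuel $n$ is at most $N_\gamma$ by Lemma 5.5. The system is therefore clocked.

*The target.* We show by induction on $b(v)$ that, for $\#$-free $v$, any code $vz$ can be turned into $v\#z$ while keeping fuel $n$.

- If $v$ is empty, use (R1).
- If $v=v'a_0$, apply the induction hypothesis $n$ times to $v'$. This gives $v'\#^na_0z$, and (R3) applies.
- If $v=v'a_i$ with $i\ge1$, use (R2) $n$ times. As $b(v'a_{i-1}^n)<b(v)$, the induction hypothesis leads to $v'a_{i-1}^n\#a_iz$, and (R4) applies.

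So the anchors $(a_k\#,1^n)$ are all reachable. Apply Lemma 5.2 to the ideal they generate, noting that $\pi(a_k\#)=\omega^{\omega^k}$. ∎

For $k=1$, this gives one channel system on which no finite nesting depth of the $\omega$-rule suffices.

## 6. Application: Adding Petri Net Places

Theorem 3.3 allows one to reason about the clover by induction along a run. We use it to extend the Karp–Miller argument to systems in which only some components keep their limits.

### 6.1. Places and Slices

Consider a functional complete WSTS on $T\times\mathbb N_\omega^d$, where $T$ is a continuous dcwo and $\mathbb N_\omega=\mathbb N\cup\{\omega\}$. Write $s+e_p$ for $s$ with its $p$th counter incremented, where $\omega+1=\omega$. We say that the $d$ counters are *places* if
$$f(s+e_p)\ge f(s)+e_p$$
for every transition $f$, every $s\in\operatorname{dom}f$ and every $p$. A place equal to $\omega$ then remains so. The places and the $T$-component may otherwise influence each other freely.

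Let $P$ be the set of places that are finite in $s$, and let $K\in\mathbb N$ bound their values. The corresponding *slice* has as states those in which the places of $P$ are at most $K$ and the other places are $\omega$. Its transitions are the original ones, followed by capping the places of $P$ at $K$. It is a complete WSTS on the product of $T$ with a finite poset.

Write $s\Rightarrow_Kt$ if $s\Rightarrow t$ holds in this slice. Capping only lowers states, so $s\Rightarrow_Kt$ implies $s\Rightarrow t$.

Call the system *effective* if its states can be enumerated, its ordering is decidable, and its transitions are computable with decidable domains.

**Theorem 6.1.** *Consider an effective functional complete WSTS on $T\times\mathbb N_\omega^d$ whose $d$ counters are places. If the set of triples $(s,K,t)$ with $s\Rightarrow_Kt$ is recursively enumerable, then $Clover(s)$ is computable from $s$. The algorithm is uniform in the system and the enumeration.*

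*Proof.* Let $\leadsto$ be the least transitive relation that contains $\to$, $\ge$ and all the relations $\Rightarrow_K$, and is closed under the rule
$$s\leadsto s+e_p\quad\text{implies}\quad s\leadsto s[p:=\omega].$$
It is recursively enumerable. We show that it equals $\Rightarrow$.

*Soundness.* Suppose $s\Rightarrow t$, and let $U$ be an open set containing $t+e_p$. The set $\{z\mid z+e_p\in U\}$ is open and contains $t$, so it contains $g(s)$ for some composition $g$ of transitions. Then $g(s+e_p)\ge g(s)+e_p\in U$. This shows that $s+e_p\Rightarrow t+e_p$.

Hence $s\Rightarrow s+e_p$ implies $s\Rightarrow s+ne_p$ for all $n$, and therefore $s\Rightarrow s[p:=\omega]$.

*Completeness.* By Theorem 3.3, it suffices to show $u_0\leadsto u_L$ for every run. We use an outer induction on the number of finite places of $u_0$, and an inner induction on $L$.

Only the case where $L$ is a limit needs an argument. By induction, $u_\alpha\leadsto u_\beta$ for all $\alpha\le\beta<L$. If some $u_\alpha$ with $\alpha<L$ has fewer finite places than $u_0$, the outer hypothesis gives $u_\alpha\leadsto u_L$, and we are done. So assume that all these states have the same set $P$ of finite places. There are two cases.

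- The places of $P$ are bounded by some $K$ on a tail $\{u_\beta\mid\alpha\le\beta<L\}$, with $\alpha<L$. Then they are bounded by $K$ in $u_L$ too, and the run from $u_\alpha$ to $u_L$ is a run of the slice. By Lemma 3.2(1), $u_\alpha\Rightarrow_Ku_L$.
- Otherwise, some $p\in P$ is unbounded on every tail. Choose increasing positions below $L$ at which the values of $p$ increase strictly. Since the state space is a wpo, two of these positions $\alpha<\beta$ satisfy $u_\alpha+e_p\le u_\beta$. Hence $u_\alpha\leadsto v$, where $v=u_\alpha[p:=\omega]$. By Lemma 3.2(2), some run leads from $v$ to a state above $u_L$. The outer hypothesis gives $v\leadsto u_L$.

In both cases, $u_0\leadsto u_L$.

*The algorithm.* Starting from $A=\{s\}$, add to $A$ the states $t$ with $s\leadsto t$ as they are enumerated. Stop when the fixpoint test of [FG12], $Post(A)\subseteq{\downarrow}A$, succeeds. This happens at the latest when $A$ contains the clover. At that point ${\downarrow}A=cl(Cover(s))$, and we return the maximal elements of $A$. ∎

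### 6.2. Register Nets

**Definition 6.2.** A *register net* has finitely many control states, places $x_1,\dots,x_d$ and registers $y_1,\dots,y_m$, all ranging over $\mathbb N$. Each of its finitely many transitions has a source and a target control state, a guard $(\vec x,\vec y)\ge\vec a$, and simultaneous assignments
$$x_p:=x_p-b_p+E_p,\qquad y_j:=E'_j.$$
Here $b_p\in\mathbb N$ is at most the guard's bound on $x_p$. The expressions $E_p$ and $E'_j$ are built from places, registers and natural constants using $+$, $\times$, $\min$ and $\max$.

Petri nets and post-self-modifying nets are register nets without registers. Registers can be reset, copied, or used to record the least value that a place has taken. The completion evaluates the same formulas in $\mathbb N_\omega$, with $0\times\omega=0$, and satisfies the condition on places of Section 6.1.

We use the following theorem of Hashiguchi [Has82]. Consider a finite automaton with weights in $\mathbb N$, and give each accepted word the least total weight of an accepting path. Then it is decidable whether these values are bounded. The treatment of registers below is a reduction to this theorem, in the spirit of regular cost functions [CL10].

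**Theorem 6.3.** *The clover of a register net is computable. In particular, one can decide whether its reachability set is finite, and whether a given place or register is bounded.*

*Proof.* By Theorem 6.1, it suffices to decide whether $s\Rightarrow_Kt$. Let $J$ be the set of registers equal to $\omega$ in $t$. Choose $H\ge2$ larger than $K$, the guard constants and the finite entries of $t$.

Truncation $n\mapsto\min(n,H)$ is compatible with the four operations. So a deterministic finite automaton, reading transitions of the slice from $s$, can track the control state, the places and the truncated registers. Let $W$ be the regular set of fireable words that lead to a state above $t$ on all components outside $J$.

Let $\varphi(u)$ be the least value of a register of $J$ after the word $u$, with $\min\emptyset=\omega$. Then $s\Rightarrow_Kt$ iff $\sup_{u\in W}\varphi(u)=\omega$. We simplify the register updates in three steps that preserve this condition.

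*Sums and products.* The automaton's state determines the values of the places, which we treat as constants. It also determines whether each original subexpression has value $0$, $1$, or more.

If a sum has an operand of value $0$, or a product has an operand of value $0$ or $1$, then its value is that of a known operand, and we keep only that operand. We replace every other sum or product of $E$ and $E'$ by $\max(E,E')+1$. The automaton still tracks the original truncated values.

Put $h(n)=2^{2^n}$ and $h(\omega)=\omega$, so that $h(n+1)=h(n)^2\ge2h(n)$. By induction on words and expressions, each original value $v$ and its replacement $v'$ satisfy $v'\le v\le h(v')$. So the supremum is $\omega$ before this step iff it is afterwards.

*Maxima.* Enlarge the alphabet so that each letter specifies the automaton's current state and selects one operand of each $\max$. Replace $W$ by the regular set of correctly annotated words. Selections can only lower values, and for each word some selection loses nothing. So the supremum is unchanged.

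*Minima.* Each update is now a minimum of constants and of terms $y_j+c$. After adding a register that is always $0$, each letter acts as a matrix over $(\mathbb N_\omega,\min,+)$. Thus $\varphi(u)$ is the least weight of an accepting path in a weighted automaton whose states are the registers, whose initial weights are the initial values, and whose final states form $J$. Weight $\omega$ means that an edge or initial state is absent. Finite initial weights do not affect boundedness.

The supremum is $\omega$ iff some word of $W$ has no accepting path, or the values of the accepted words of $W$ are unbounded. The first condition is a question about regular languages. The second is decidable by Hashiguchi's theorem, after taking a product with an automaton for $W$. ∎

Distances in register nets can exceed any given $\omega^k$. Take registers $y_0,\dots,y_{k+1}$, initially $0$, and an initial control state that increments $y_0$ before moving to an anchor control state. As rounds, take $y_1:=y_1+1$ and, for $1\le i\le k$, the simultaneous assignments
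$$y_0:=\min(y_0,y_i),\qquad y_1,\dots,y_i:=0,\qquad y_{i+1}:=y_{i+1}+1.$$
As in Theorem 5.4, this system is clocked by $\pi=\omega^k\cdot y_{k+1}+\cdots+y_1$ and $r=y_0$. By induction on $i$, one can increment $y_i$ from an anchor with $y_1=\cdots=y_{i-1}=0$ without changing any other register. Lemma 5.2 then gives a distance greater than $\omega^k$.

For $k=2$, neither **Clover** nor the algorithm of [BFG20] can therefore produce the clover. Some restriction on counters that are both decremented and overwritten is unavoidable, since boundedness is undecidable with three reset arcs [DJS99].

## 7. Conclusion and Perspectives

In a countable complete WSTS, every element of the clover is reached by one transfinite run. Up to an initial segment of length $\omega$, the width of the set of compact states bounds the length required. This separates two reasons why acceleration may fail: the infinite runs that are needed may be non-periodic, or their limits may have to be nested. The second obstacle occurs in reset nets with three counters, and cannot occur with two.

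The systems of Proposition 5.3 may be infinitely branching. We do not know whether finitely many monotonic maps can attain the bound at every countable ordinal. It would also be useful to characterize the systems on which the $\omega$-rule can be restricted to nested periodic sequences, and to determine the complexity of boundedness for register nets.
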